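# A Sharp 11/8-Bit Gap for Undithered Uniform Quantization with Optimal Linear Filters in SISO Control over Delayed Digital Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-invariant (LTI) plant with Gaussian disturbances, one control input and one measurement is controlled over a noiseless digital channel with constant delay. Barforooshan, Østergaard and Derpich obtained a lower bound on the average data rate needed for a given quadratic cost by optimizing LTI filters around an additive white Gaussian noise (AWGN) channel. For one plant, they observed that substituting a uniform quantizer for that channel loses only about 0.3 bits. This paper finds the worst case of the substitution, over all delays and all plants whose LQG Riccati equations have stabilizing solutions. Whenever the lower bound is positive, optimal filters, an undithered midtread quantizer with a suitable step, and one fixed prefix-free code meet the time-averaged cost at a rate less than 11/8 bits above the bound. Second-order plants show that 11/8 cannot be reduced for this architecture. If rate is measured by the marginal entropy of the quantizer output, the worst-case gap lies between 1.06 and 1.07 bits. It falls below 0.3 bits, for all these plants and delays, once the lower bound reaches 13 bits.

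## I. INTRODUCTION

Delay and limited data rate both degrade a networked control system. For stabilization, the required rate depends only on the unstable poles [2]. For quadratic performance, the minimal rate is in general known only through bounds.

The information-theoretic approach obtains these bounds from an auxiliary linear Gaussian loop. For single-input single-output (SISO) feedback without delay, [3] derives a lower bound by minimizing the signal-to-noise ratio (SNR) of an AWGN channel over LTI filters. The bound is extended to delayed channels in [1]. In both settings, entropy-coded dithered quantization comes within about 1.254 bits of it [3], [4]. Fully observed multivariable plants are treated in [5].

These upper bounds need a random dither shared by the two ends, and a codebook that changes with the dither. The lattice scheme of [6] needs no dither, but it is time-varying and its analysis is aimed at high resolution. A time-invariant code is obtained in [7], with a gap of about $2+1.26m$ bits for a fully observed plant of order $m$. That scheme still uses dither, and [7] leaves its removal as an open problem.

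The simulation in [1] suggests a much simpler solution. There, the optimal filters are kept, a plain uniform quantizer takes the place of the AWGN channel, and the measured rate stays within about 0.3 bits of the lower bound. The existing proofs do not cover this loop, because its quantization error need not be white, uniform, or uncorrelated with the disturbance [8].

In this paper, we determine how far that observation extends. As the first contribution, we prove that with a suitable step and a fixed prefix-free code the loop loses less than $11/8$ bits. This holds for every delay and every plant satisfying a standard LQG regularity assumption, and it answers the question of [7] for SISO loops of any order. Secondly, we show that $11/8$ is the exact worst case for the architecture. Thus neither 0.3 nor 1.254 is a valid general guarantee for it. Thirdly, we show that the worst-case entropy gap tends to the scalar space-filling loss of $0.2546\ldots$ bits as the rate grows, uniformly in the plant and the delay.

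The main tool is an exact balance between the cost, the power of the quantizer output, and the power of the quantization error. It requires no statistical model of that error. Several ingredients come from earlier work. Spectral flatness and convexity in the linear design are studied in [3], [9], and quantization is treated as a linear-quadratic problem in [10]. We also use the covariance parametrization of [11], log-concavity of conditional laws as in [12], and the asymptotic coupling idea of [13].

Section II collects notation and known facts. Section III states the problem. Section IV proves the upper bounds, and Section V constructs the worst-case example. Section VI concludes.

## II. NOTATION AND PRELIMINARIES

The symbols $\log$ and $\ln$ denote the binary and natural logarithms. Expectation is $\mathcal E$, entropy is $H$, and differential entropy is $\mathsf h$. For a random sequence $f$, we write
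$$\langle f\rangle=\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\mathcal E f(k).$$

Transfer functions are real and rational in the unit delay $\zeta$. Such a function is *stable* if it has no pole in $|\zeta|\le1$. It is *outer* if it is stable and has no zero in $|\zeta|<1$. The mean over the unit circle is written $\int$. We set $\|M\|^2=\int|M|^2$ and $M^*(\zeta)=M(1/\zeta)$.

The following facts will be used.

* **(P1)** An integer-valued variable $i$ satisfies $H(i)\le\frac12\log\big(2\pi e(\operatorname{Var}i+\frac1{12})\big)$. For positive weights $w_j$, it also satisfies $H(i)+\mathcal E\log w_i\le\log\sum_jw_j$ [14].
* **(P2)** On a finite alphabet, a Huffman code has mean length at most $H+p_{\max}+0.0861$, where $p_{\max}$ is the largest probability [15].
* **(P3)** Linear images of log-concave laws are log-concave [16]. A log-concave density $f$ on $\mathbb R$ has variance at most $(\sup f)^{-2}$ [17].

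## III. PROBLEM STATEMENT AND SETUP

We consider the plant of [1]. After the current disturbance is appended to the state, it can be written as
$$x(k)=Ax(k-1)+bu(k-1)+\Gamma w(k),\qquad y=cx,\qquad z=Cx+du .$$
Here $u$ and $y$ are scalar, and $w$ is white Gaussian noise with identity covariance. The transfer function from $u$ to $y$ is $G_{22}$. The channel delay is $h\ge0$, and the cost is $\langle|z|^2\rangle$.

**Assumption 3.1:** The control and filtering Riccati equations of the LQG problem have stabilizing solutions. The resulting control weight $\gamma$ in (1) and the innovation variance are positive. The state $x(0)$ is Gaussian, has nonsingular covariance, and is independent of later disturbances.

Unstable poles, poles on the unit circle and non-minimum-phase zeros are all allowed.

Let $K$ and $L$ be the steady-state LQG gains, so that $A-bK$ and $(I-Lc)A$ are Schur. The steady-state Kalman filter, started from rest, is
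$$\hat x(k)=A\hat x(k-1)+bu(k-1)+L\nu(k),$$
where $\nu(k)=y(k)-cA\hat x(k-1)-cbu(k-1)$. Hence
$$y=\Omega\nu+G_{22}u,\qquad \Omega=\frac{\det(I-\zeta(I-Lc)A)}{\det(I-\zeta A)}.$$

The sequence $\nu$ does not depend on $u$. We scale $y$ so that $\nu$ is asymptotically white with unit variance. Since the exact Kalman filter converges to the steady-state one, $\mathcal E[\nu(k+j)\mid\nu(0),\dots,\nu(k)]\to0$ in mean square for each $j\ge1$.

The law of $\nu$ is also absolutely continuous with respect to that of white noise. To see this, let $P_f$ be the steady-state prediction covariance. The law of $x(0)$ is equivalent to $\mathcal N(0,P_f+I)$. Under the latter, $\nu$ is white noise plus an independent square-summable sequence, so the Cameron–Martin theorem applies.

Put $v(k)=u(k+h)$ and $\ell=A^hL$. The $h$-step prediction of the state obeys
$$\chi(k)=A\chi(k-1)+bv(k-1)+\ell\nu(k).$$
Suppose that $v(k)$ is formed from the measurements up to time $k$ and independent noise, and that second moments remain bounded. The standard LQG completion of squares [18] gives
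$$\langle|z|^2\rangle=D_{\inf}(h)+\langle e^2\rangle,\qquad e=\sqrt\gamma\,(v+K\chi)=F\nu+\Xi v. \tag{1}$$
Here $D_{\inf}(h)$ is the optimal cost without a rate constraint, and the last equality defines $F$ and $\Xi$.

The architecture of [1] consists of causal LTI filters $B=[B_r\ B_y]$ and $J$, started from rest:
$$t=\zeta B_rr+B_yy,\qquad r=t+q,\qquad v=Jr. \tag{2}$$
The filters are *admissible* if the loop is well-posed and internally stable. For any sequence $q$,
$$r=\Phi\nu+Mq,\qquad e=\Psi\nu+Tq, \tag{3}$$
where
$$M=(1-\zeta B_r-\zeta^hG_{22}JB_y)^{-1},\quad \Phi=MB_y\Omega,\quad T=\Xi JM,\quad \Psi=F+\frac{T\Phi}{M}.$$
These four functions are stable for admissible filters, and $M(0)=1$. Stable filters $B,J$ are admissible exactly when $M$ and $MG_{22}$ are stable.

In the auxiliary loop, $q$ is independent white Gaussian noise, whose variance can be normalized to one. For $\delta=D-D_{\inf}(h)>0$, the lower bound of [1] is
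$$R_L(D)=\tfrac12\log S,\qquad S=\inf\big\{\|M\|^2+\|\Phi\|^2:\ \|T\|^2+\|\Psi\|^2\le\delta\big\}. \tag{4}$$
The infimum is over admissible filters, and $S-1$ is the minimal SNR. Filters attaining it are called *optimal*.

In the *quantized loop*, we instead set
$$r(k)=\Delta\,i(k),\qquad i(k)=\text{the integer nearest to }t(k)/\Delta. \tag{5}$$
The index $i(k)$ is sent with one fixed prefix-free code on $\mathbb Z$. Let $\mathcal R$ be the average word length, and let $\mathcal H$ be the entropy of the stationary marginal law of $i$. Our problem is to compare $\mathcal R$ and $\mathcal H$ with $R_L(D)$ when the filters are optimal and the cost is at most $D$. The designer chooses the step $\Delta$ and the code.

## IV. MAIN RESULTS

**Theorem 4.1:** Let Assumption 3.1 hold, and let $h\ge0$ and $D>D_{\inf}(h)$ be such that $R_L(D)>0$. There exist optimal filters, a step $\Delta$ and a fixed prefix-free code for which the quantized loop has cost at most $D$ and
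$$\mathcal R<R_L(D)+\tfrac{11}{8},\qquad \mathcal H<R_L(D)+1.07 .$$

The proof uses four lemmas. The hypotheses of the theorem remain in force throughout this section.

**Lemma 4.1:** There are stable optimal filters for which $\Phi$ is outer. For some $\lambda>0$, they satisfy
$$|M|^2+|\Phi|^2=S,\qquad |T|^2+\lambda|M|^2=\lambda S\qquad(|\zeta|=1), \tag{6}$$
$$\|\Psi\|^2+\lambda\|\Phi\|^2=\delta,\qquad \int\zeta^{-j}(T^*\Psi+\lambda M^*\Phi)=0\quad(j\ge0). \tag{7}$$

*Proof:* Appendix A provides stable optimal filters with $M\Omega$ outer. If $T=0$ or $\Phi=0$, then $J=0$ or $B_y=0$. In that case the plant is stable and $B=J=0$ meets the cost, which contradicts $S>1$. So $T$ and $\Phi$ are nonzero.

Move the all-pass factor of $B_y$, including any pure delay, into $J$. This preserves $M$, $\Psi$, $|T|$ and $|\Phi|$, and it makes $\Phi$ outer.

For small real $\epsilon$ and $j\ge1$, let $U=1+\epsilon\zeta^j$. Consider the following changes.

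1. Multiply $B_y$ by $1+\epsilon$ and divide $J$ by it. Then $(\Phi,T)$ becomes $((1+\epsilon)\Phi,\,T/(1+\epsilon))$.
2. Divide $1-\zeta B_r$ and $J$ by $U$. Then $(M,\Phi)$ becomes $(UM,U\Phi)$.
3. Divide $1-\zeta B_r$ and $B_y$ by $U$. Then $(M,T)$ becomes $(UM,UT)$.
4. Add $\epsilon\zeta^j\nu$ to $t$, where now $j\ge0$. The encoder computes $\nu$ by a stable filter of $y$ and past values of $r$. Then $(\Phi,\Psi)$ becomes $(\Phi+\epsilon\zeta^jM,\,\Psi+\epsilon\zeta^jT)$.

In each case the other two functions are unchanged, and the filters remain stable and admissible.

Change 1 trades the objective of (4) against the constraint, with nonzero derivatives of opposite signs. So the constraint is active. Set $\lambda=\|T\|^2/\|\Phi\|^2$, which gives the first identity in (7). The quantity
$$\|T\|^2+\|\Psi\|^2+\lambda(\|M\|^2+\|\Phi\|^2)$$
must be stationary under each change. Otherwise, combining that change with change 1 would decrease both the objective and the constrained quantity.

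Stationarity under changes 2 and 3 says that $|M|^2+|\Phi|^2$ and $|T|^2+\lambda|M|^2$ have no nonconstant Fourier terms. Their means are $S$ and $\lambda S$, which proves (6). Change 4 gives the second identity in (7). ∎

**Lemma 4.2:** Let $M$ be stable with $M(0)=1$, let $\Phi$ be outer, and let $|M|^2+|\Phi|^2$ be constant on the unit circle. For each $\Delta>0$, the quantized loop has a unique stationary regime. In it, the law of $i$ is symmetric and has full support. The averages $\langle q^2\rangle$ and $\langle f(i)\rangle$, for $f$ of at most quadratic growth, exist and equal their stationary values. Moreover, $\langle q^2\rangle$ and $\langle r^2\rangle$ are continuous in $\Delta$.

The proof is in Appendix B. The next lemma takes the place of the white-noise model of the quantizer.

**Lemma 4.3:** With the filters of Lemma 4.1, every step $\Delta$ gives
$$\langle|z|^2\rangle=D+\lambda\big(S\langle q^2\rangle-\langle r^2\rangle\big). \tag{8}$$
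For every $\epsilon>0$, there is a step for which $V=\langle i^2\rangle$ satisfies
$$\frac{S\langle q^2\rangle}{\Delta^2}\le V\le\frac{S\langle q^2\rangle}{\Delta^2}+\epsilon. \tag{9}$$
For this step, the cost is at most $D$ and $V\le S/4+\epsilon$.

*Proof:* Expand $\langle e^2\rangle+\lambda\langle r^2\rangle$ using (3). By (7), the terms quadratic in $\nu$ sum to $\delta$. By (6) and Parseval's identity, the terms quadratic in $q$ sum to $\lambda S\langle q^2\rangle$. Boundary terms vanish in the average because the transfer functions are stable and $q$ is bounded.

The cross terms equal
$$2\sum_{j\in\mathbb Z}g_j\langle q(k)\nu(k-j)\rangle,$$
where $g_j$ is the coefficient of $\zeta^j$ in $T^*\Psi+\lambda M^*\Phi$. For $j\ge0$, the coefficient vanishes by (7). For $j<0$, the average vanishes because $q(k)$ is a bounded function of $\nu(0),\dots,\nu(k)$. Together with (1), this proves (8).

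As $\Delta\to0$, we have $\langle q^2\rangle\to0$ and $\langle r^2\rangle\to\|\Phi\|^2>0$. If $\langle r^2\rangle=S\langle q^2\rangle$ for some $\Delta$, that step satisfies (9). Otherwise, continuity gives $\langle r^2\rangle>S\langle q^2\rangle$ for every $\Delta$. Since $|M|^2\le S$, we also have
$$\sqrt V\le\sqrt{S\langle q^2\rangle/\Delta^2}+\|\Phi\|/\Delta .$$
As $|q|\le\Delta/2$, every sufficiently large step then satisfies (9). The last assertion follows from (8) and the same bound on $q$. ∎

It remains to turn a second moment into a word length. For $V_0>0$, Poisson summation gives
$$\Theta(V_0):=\sum_{j\in\mathbb Z}e^{-j^2/(2V_0)}=\sqrt{2\pi V_0}\Big(1+2\sum_{j\ge1}e^{-2\pi^2V_0j^2}\Big). \tag{10}$$

**Lemma 4.4:** For each $V_0>1/4$, there are constants $c_0,c_1>0$ with
$$c_0+c_1V_0<\Lambda(V_0):=\tfrac{11}{8}+\tfrac12\log(4V_0)$$
and the following property. Every symmetric law on $\mathbb Z$ with finite second moment $V$ has a prefix-free code of mean length at most $c_0+c_1V$, whose word lengths grow at most linearly.

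*Proof:* Order the integers as $0,1,-1,2,-2,\dots$. Each length sequence below continues in steps of one and has Kraft sum one. The last column averages the lengths of $j$ and $-j$ for $j=0,1,2,\dots$, and continues in steps of two.

| Code | Word lengths | Symmetrized lengths |
|---|---|---|
| $\mathcal C_1$ | 1, 2, 3, … | 1, 2.5, 4.5, … |
| $\mathcal C_2$ | 2, 2, 2, 3, 4, … | 2, 2, 3.5, 5.5, … |
| $\mathcal C_3$ | 2, 3, 3, 3, 3, 4, 4, 4, 5, 6, … | 2, 3, 3, 4, 4.5, 6.5, … |
| $\mathcal C_4$ | 3, 2, 2, 3, 3, 4, 5, … | 3, 2, 3, 4.5, 6.5, … |

The next table bounds the symmetrized length of one code, or its average over two codes. In the latter case, the better of the two codes satisfies the resulting bound on the mean length.

| Codes | Bound $c_0+c_1j^2$ | Range of $V_0$ | $c_0+c_1V_0$ at the ends | $\Lambda$ at the ends, rounded down |
|---|---|---|---|---|
| $\mathcal C_1$ | $1+1.5j^2$ | (0.25, 0.8] | 1.375, 2.2 | 1.375, 2.214 |
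| $\mathcal C_1,\mathcal C_2$ | $1.5+0.75j^2$ | [0.8, 1.5] | 2.1, 2.625 | 2.214, 2.667 |
| $\mathcal C_2$ | $2+0.4j^2$ | [1.5, 2.5] | 2.6, 3 | 2.667, 3.035 |
| $\mathcal C_3,\mathcal C_4$ | $2.5+0.2j^2$ | [2.5, 5] | 3, 3.5 | 3.035, 3.535 |

Since $\Lambda$ is concave, this proves the lemma for $V_0\le5$.

For $V_0>5$, merge a distant tail into one symbol, apply (P2), and resolve the tail by a unary suffix. If the tail is distant enough, the mean length is at most $H+p_{\max}+0.087$. Now apply (P1) with weights $e^{-j^2/(2V_0)}$, doubling the weight of one most likely symbol. The mean length is then at most
$$0.087+\log\big(\Theta(V_0)+1\big)+\frac{\log e}{2V_0}V .$$
By (10), the value of this expression at $V=V_0$ is at most
$$0.809+\log\big(\sqrt{2\pi}+1.001/\sqrt5\big)+\tfrac12\log V_0<2.373+\tfrac12\log V_0<\Lambda(V_0).\qquad∎$$

*Proof of Theorem 4.1:* Take $V_0=S/4>1/4$, so that $\Lambda(V_0)=R_L+11/8$. Lemma 4.3 gives cost at most $D$ and $V\le V_0+\epsilon$. For small $\epsilon$, Lemmas 4.2 and 4.4 give the bound on $\mathcal R$. By (P1) and (10),
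$$\mathcal H\le\log\Theta(V_0)+\frac{\log e}{2V_0}V\le R_L+\tfrac12\log\frac{\pi e}{2}+0.021+3\epsilon .$$
Since $\frac12\log(\pi e/2)<1.048$, the bound on $\mathcal H$ follows. ∎

So far, we have used only $\langle q^2\rangle\le\Delta^2/4$. At high rates, this improves to nearly $\Delta^2/12$, whatever the plant.

**Theorem 4.2:** If in addition $R_L=R_L(D)\ge5$, the step in Theorem 4.1 can be chosen so that also
$$\mathcal H-R_L\le\big(0.2547+3\cdot2^{-R_L}\big)\Big(1+\frac{1.5}{R_L-4}\Big). \tag{11}$$
In particular, $\mathcal H-R_L<0.3$ whenever $R_L\ge13$.

*Proof:* Use a step satisfying (9) with $\epsilon\le1/12$. By Lemma 4.2, we may take $\nu$ to be exactly white. Entropies in this proof are in nats, and $R=\frac12\ln S$.

*Step 1: the entropy rate is at least $R$.* Collect $N$ samples into vectors, so that $\mathbf r=\boldsymbol\Phi\boldsymbol\nu+\mathbf M\mathbf q$ with lower triangular Toeplitz matrices. Put $\Sigma_N=\boldsymbol\Phi\boldsymbol\Phi^{\mathsf T}+\mathbf M\mathbf M^{\mathsf T}$. This is a corner of the corresponding operator $\Sigma_\infty$ on $\ell^2$.

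By (6) and rationality, $SI-\Sigma_\infty$ is positive semidefinite and has finite rank. Since $\Phi$ is outer, its Toeplitz operator has dense range. So $\Sigma_\infty$ is injective, and therefore bounded below. It follows that
$$\Sigma_N\preceq SI,\qquad\ln\det\Sigma_N=N\ln S-O(1).$$

Let $\boldsymbol\xi$ be the orthogonal projection of $(\boldsymbol\nu,\mathbf q)$ onto the $N$-dimensional kernel of $[\boldsymbol\Phi\ \mathbf M]$. Then
$$|\boldsymbol\xi|^2=|\boldsymbol\nu|^2+|\mathbf q|^2-\mathbf r^{\mathsf T}\Sigma_N^{-1}\mathbf r .$$
The first inequality of (9) gives $\mathcal E|\boldsymbol\xi|^2\le N+o(N)$.

Given $\mathbf r$, the vector $\boldsymbol\xi$ is an affine function of $\boldsymbol\nu$. Its Jacobian is $(\det\Sigma_N)^{1/2}$, because $\det\mathbf M=1$. The Gaussian maximum-entropy bound now yields
$$H(\mathbf r)=\mathsf h(\boldsymbol\nu)-\mathsf h(\boldsymbol\xi\mid\mathbf r)+\tfrac12\ln\det\Sigma_N\ge NR-o(N). \tag{12}$$

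*Step 2: a large error forces a small conditional entropy.* Fix the indices before time $k$. This restricts the Gaussian vector $(\nu(0),\dots,\nu(k))$ to a convex polyhedron, on which $t(k)$ is affine. By (P3), $t(k)/\Delta$ has a log-concave conditional density $f$.

Let $H_k$ be the entropy of $i(k)$ given this past, and put
$$X_k=12\,\mathcal E[q(k)^2\mid\text{past indices}]/\Delta^2-1\le2 .$$
The periodic extension of $s^2-\frac1{12}$ from $[-\frac12,\frac12]$ has an antiderivative bounded by $1/(36\sqrt3)$. The density $f$ has total variation $2\sup f$. Integration by parts therefore gives $X_k\le0.385\sup f$.

If $X_k>0$, then (P3) bounds the conditional standard deviation of $t(k)/\Delta$ by $0.385/X_k$. Rounding adds at most $\frac12$ to it. By (P1),
$$H_k\le1.419+\ln(0.385/X_k+0.578). \tag{13}$$

*Step 3: small conditional entropies are rare.* Put
$$\bar H=\tfrac12\ln\big(2\pi e(V+\tfrac1{12})\big),\qquad g=\bar H-R,\qquad Y_k=\bar H-H_k .$$
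By (P1), the marginal entropy is at most $\bar H$, and the limiting average of $\mathcal Ee^{-2Y_k}$ is at most one. By (12), that of $\mathcal EY_k$ is at most $g$. Here and below, upper limits are understood. For all real $Y$,
$$(Y-\tfrac12)^+\le Y+\tfrac12(e^{-2Y}-1).$$
Hence the limiting average of $\mathcal E(Y_k-\frac12)^+$ is at most $g$. In particular, $g\ge0$.

For $X_k>0$, (13) gives $Y_k-\frac12\ge\psi(X_k)$, where
$$\psi(s)=R-1.919-\ln(0.385/s+0.578).$$
This function is concave, and $\psi(2)\ge R-1.66$. Since $e^R\ge32$, also $\psi(4e^{-R})\ge0$. Comparison with the chord gives, for every value of $X_k$,
$$X_k\le4e^{-R}+\frac{2(Y_k-\frac12)^+}{R-1.66}.$$
The second inequality of (9) now implies
$$g\le\tfrac12\ln\frac{\pi e}{6}+\tfrac12\langle X\rangle+\frac1S\le\tfrac12\ln\frac{\pi e}{6}+2.04e^{-R}+\frac{g}{R-1.66}.$$
Solving for $g$ and converting to bits proves (11). ∎

**Remark 4.1:** The last display gives the limiting gap $\frac12\log(\pi e/6)=0.2546\ldots$, which cannot be lowered. For $y=w$ and $z(k)=w(k-h)-u(k)$, the problem is causal coding of a white Gaussian source. Every causal code for that source incurs this loss at high resolution [19].

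## V. WORST-CASE EXAMPLE

The example has one weakly unstable pole. The instability drives the quantizer input to an edge of the central cell, and the feedback holds it there. A nonzero index is then needed at least about a quarter of the time, although the lower bound is close to zero. A second, much slower pole ensures that no step size avoids this.

**Theorem 5.1:** For every $h\ge0$ and $\varepsilon>0$, there are a second-order plant satisfying Assumption 3.1 and a level $D$ with $0<R_L(D)<\varepsilon$ for which the following holds. For all optimal filters, all steps $\Delta$ in (5), and all fixed prefix-free codes,
$$\mathcal R\ge\tfrac{11}{8}-\varepsilon,\qquad \mathcal H\ge1.061 .$$

To construct the plant, take $a>1$, $1/a<p<1$ and $p'=p+(1-p)^2$. Define
$$m(\zeta)=\frac{(1-a\zeta)(1-p'\zeta)}{1-\zeta/a},\qquad S_0=\frac{a^2p'}{p},\qquad \phi^2=\frac{a^2(p'-p)(1-pp')}{p},$$
with $\phi>0$, and set
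$$M=\frac{m}{1-p\zeta},\qquad \Phi=-T=\frac{\phi}{1-p\zeta},\qquad \Psi=\frac{m(p)}{1-p\zeta}. \tag{14}$$

Direct multiplication gives $mm^*+\phi^2=S_0(1-p\zeta)(1-p/\zeta)$. Hence $|M|^2+|\Phi|^2=S_0$. The same identity at $\zeta=p$ shows that the pole at $1/p$ cancels in
$$F:=\Psi+\frac{\Phi^2}{M}=\frac{f_1}{1-a\zeta}+\frac{f_2}{1-p'\zeta},\qquad f_1>0 .$$
The plant is
$$\begin{aligned}x_1(k)&=ax_1(k-1)+u(k-1)+w(k),& y&=x_1,\\ x_2(k)&=p'x_2(k-1)+w(k),& z&=f_1a^{-h-1}x_1+f_2(p')^{-h-1}x_2 .\end{aligned} \tag{15}$$

Its minimum-variance regulator and its Kalman filter both have eigenvalues $0$ and $p'$, so Assumption 3.1 holds. In steady state, $\nu=w$. The signal $e(k)$ is the predictable part of $z(k+h+1)$. Thus (1) holds with the above $F$ and with $\Xi=f_1a^{-h-1}/(1-a\zeta)$. We take $\delta=\|T\|^2+\|\Psi\|^2$.

**Lemma 5.1:** For (15), the infimum in (4) is $S_0$. All optimal filters yield the function $M$ of (14) and, up to sign, the function $\Phi$.

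*Proof:* The functions (14) are produced by
$$B_y=\frac{(1-a\zeta)\phi}{m},\qquad J=-\frac{a^{h+1}}{f_1}B_y,\qquad 1-\zeta B_r=\frac{1+\zeta^{h+1}J\Phi}{M}.$$
The last numerator vanishes at $1/a$, so these filters are stable. They are admissible because $M(1/a)=0$.

Consider any admissible design, with functions $M_1,\Phi_1,T_1,\Psi_1$, objective $S_1$ and excess cost $\delta_1$. Put $W_1=F-\Psi_1=-T_1\Phi_1/M_1$, which is nonzero because $F$ is unstable. Internal stability forces $M_1(1/a)=0$. Jensen's inequality and Jensen's formula give
$$\ln S_1\ge\int\ln\big(|M_1|^2+|\Phi_1|^2\big)\ge2\ln a+\int\ln\Big(1+\frac{|W_1|^2}{|T_1|^2}\Big).$$
Therefore
$$\delta_1+S_0\ln S_1\ge2S_0\ln a+\int\big(|F-W_1|^2+f(|W_1|)\big), \tag{16}$$
where $f(s)=\inf_{N>0}\{N+S_0\ln(1+s^2/N)\}$.

For $s>0$, the unique minimizer satisfies $N(N+s^2)=S_0s^2$, and $f'(s)=\sqrt{s^2+4S_0}-s$. Thus $f(s)+s^2/2$ is convex and increasing. The integrand in (16) is consequently strictly convex in the complex variable $W_1$.

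The design (14), for which $W=\Phi^2/M$, gives equality in (16). At $W$, half the gradient of the integrand is
$$-\Psi+\frac{|T|^2}{W^*}=\frac{m(1/\zeta)-m(p)}{1-p\zeta}.$$
This function contains only negative powers of $\zeta$. It is therefore orthogonal to the stable function $W_1-W=\Psi-\Psi_1$. Hence $W$ is the unique minimizer of the right side of (16).

If $\delta_1\le\delta$ and $S_1\le S_0$, all these inequalities must be equalities. So $S_1=S_0$, $W_1=W$, $|T_1|=|T|$ and $|M_1|^2+|\Phi_1|^2=S_0$. Also, the only zero of $M_1$ in the open disc is a simple one at $1/a$. These facts give $|\Phi_1|=|\Phi|$ and $M_1=M$. Finally, $T_1\Phi_1=-\Phi^2$ is outer, so $\Phi_1=\pm\Phi$. ∎

**Lemma 5.2:** For every $\varepsilon>0$, there are $a$ and $p$, as close to one as desired, with the following property. For every $\Delta>0$, the stationary probability $\varpi=\Pr(i\ne0)$ of the loop (14) is at least $\frac14-\varepsilon$. Moreover, either $\varpi\le0.99$ or $\mathcal H>1.1$.

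The proof is in Appendix C.

*Proof of Theorem 5.1:* By Lemma 5.1, $R_L=\frac12\log(a^2p'/p)$. This is positive and tends to zero as $a,p\to1$. Apply Lemma 5.2 with a sufficiently small tolerance.

By Lemma 4.2, the law of $i$ is symmetric and every integer needs a word. Suppose that the word for $0$ has length one. Then all other words have length at least two, and at most one has length exactly two. Each pair $\pm j$ therefore has average length at least $5/2$, and $\mathcal R\ge1+\frac32\varpi$. If the word for $0$ is longer, then $\mathcal R\ge\frac32$, since no pair can have average length below $\frac32$. This proves the bound on $\mathcal R$.

Symmetry also gives $\mathcal H\ge H_b(\varpi)+\varpi$, where $H_b$ is the binary entropy. This concave function exceeds $1.0612$ at $\frac14$ and exceeds $1.07$ at $0.99$. The bound on $\mathcal H$ follows. ∎

**Corollary 5.1:** Fix $h\ge0$. For each plant satisfying Assumption 3.1 and each $D>D_{\inf}(h)$ with $R_L(D)>0$, take the infimum of $\mathcal R-R_L(D)$ over the optimal filters, steps and fixed codes that meet the cost. The supremum of these values is exactly $11/8$. With $\mathcal H$ in place of $\mathcal R$, it lies between $1.06$ and $1.07$.

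*Proof:* Combine Theorems 4.1 and 5.1. ∎

## VI. CONCLUSIONS

Under Assumption 3.1, the optimal linear architecture with an undithered midtread quantizer and a fixed prefix-free code operates within $11/8$ bits of the lower bound of [1], whenever that bound is positive. The scheme is deterministic and time-invariant. The constant is independent of the plant order and the delay, and it cannot be reduced.

In terms of entropy, the 0.3-bit gap observed in [1] holds uniformly at high rates and can fail at low rates. We have not determined the smallest rate from which it always holds, and 13 bits is only an upper estimate. The sharpness result concerns this architecture alone. Other filters, or codes that adapt to past indices, may do better.

## APPENDIX

### A. Existence of optimal filters

Take admissible filters that meet the constraint in (4), with objective $S_1$, and run the AWGN loop in steady state. Let $\mathcal G_k$ be generated by $r$ and $v$ up to time $k$. The difference equation of $J$ shows that $\mathcal G_k$ is generated by $\mathcal G_{k-1}$ and $r(k)$.

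Put $P=\operatorname{Cov}(\chi(k)\mid\mathcal G_k)$. Gaussian conditioning on the scalar $r(k)$ gives a vector $g$ such that
$$P^-:=APA^{\mathsf T}+\ell\ell^{\mathsf T}=P+gg^{\mathsf T},\qquad gg^{\mathsf T}\preceq(1-S_1^{-1})P^-,\qquad \gamma KPK^{\mathsf T}\le\delta. \tag{17}$$
The middle relation follows from the Cauchy–Schwarz inequality and $\operatorname{Var}t=S_1-1$. The last holds because $v(k)$ is $\mathcal G_k$-measurable.

For bounded $S_1$, the solutions of (17) with $P\succeq0$ form a bounded set. Indeed, $APA^{\mathsf T}\preceq S_1P$ bounds the quadratic form $P$ on each row $KA^j$. Iterating $P\preceq APA^{\mathsf T}+\ell\ell^{\mathsf T}$ bounds it on the rows of the stable spectral projection of $A$. Finitely many of these rows span the dual space, since $(A,K)$ is detectable. Taking a limit along a minimizing sequence therefore gives a solution of (17) with $S_1=S$.

For that solution, with $\dagger$ denoting the pseudoinverse, set
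$$S'=\big(1-g^{\mathsf T}(P^-)^\dagger g\big)^{-1}\le S,\qquad \bar c=\sqrt{S'}\,g^{\mathsf T}(P^-)^\dagger,\qquad \bar b=g/\sqrt{S'} .$$
Then $\bar cP^-\bar c^{\mathsf T}=S'-1$ and
$$P=(I-\bar b\bar c)P^-(I-\bar b\bar c)^{\mathsf T}+\bar b\bar b^{\mathsf T}. \tag{18}$$

The matrix $\bar A=(I-\bar b\bar c)A$ is Schur. Otherwise, by (18), a left eigenvector with eigenvalue of modulus at least one would annihilate $\bar b$ and $\ell$. It would then be a left eigenvector of $A$ that annihilates $L$. This contradicts the stability of $(I-Lc)A$.

Now use the filters
$$\hat\chi(k)=(A-bK)\hat\chi(k-1)+\bar b\,r(k),\qquad v=-K\hat\chi,$$
$$t(k)=\bar c\big(\chi(k)-(A-bK)\hat\chi(k-1)\big).$$
The encoder obtains $\chi$ from the Kalman filter and a copy of the decoder. These are stable filters of the form (2), and
$$M=\frac{\det(I-\zeta A)}{\det(I-\zeta\bar A)}.$$
So they are admissible and $M\Omega$ is outer. By (18), $\chi-\hat\chi$ has steady-state covariance $P$. The excess cost is thus at most $\delta$, and the objective is $S'\le S$. ∎

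### B. Proof of Lemma 4.2

First let $\nu$ be white. Put $\phi_0=\Phi(0)\ne0$, and realize $t=\Phi\nu+(M-1)q$ as
$$X(k+1)=A_0X(k)+\beta_1\phi_0\nu(k)+\beta_2q(k),\qquad t(k)=c_0X(k)+\phi_0\nu(k),$$
with $A_0$ Schur. A stationary regime means an invariant law of this Markov chain.

Given $X(k)$, the variable $t(k)$ has a density. Hence the transition kernel is weakly continuous, jointly in the state and in $\Delta$. Also, $X$ is the sum of a stable Gaussian response and a term bounded by a constant times $\Delta$. Invariant laws therefore exist, and their fourth moments are bounded when $\Delta$ is bounded.

For uniqueness, write the recursion as
$$X(k+1)=ZX(k)+\beta_1t(k)+\beta_2q(k),\qquad Z=A_0-\beta_1c_0 .$$
Since $\Phi$ is outer, the eigenvalues of $Z$ lie in the closed unit disc. Let $E_s$ and $E_1$ be the spectral subspaces for moduli less than one and equal to one.

The modes in $E_1$ are controllable from $\beta=\beta_1-\beta_2$. Indeed, a left eigenvector of $Z$ that annihilates $\beta$ is also one of $A_0-\beta_2c_0$. A unimodular eigenvalue would then give a common zero of $\Phi$ and $M$ on the circle, which is excluded.

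Let $\pi$ be an ergodic invariant law. Let $G_\pi$ be the nonempty set of initial states from which the empirical law converges to $\pi$ almost surely. A chain started in $G_\pi$ stays there almost surely. This set has two further properties.

First, $G_\pi+E_s=G_\pi$. To see this, shift the initial state by $s\in E_s$ and shift $\nu(k)$ by $-c_0Z^ks/\phi_0$. The path of $t$ is unchanged, and the two state paths approach each other. The shift of $\nu$ is square-summable, so it preserves null sets.

Secondly, the projection of $G_\pi$ onto $E_1$ contains almost every point near the origin. While $|t|<\Delta/2$, the recursion is $X(k+1)=ZX(k)+\beta t(k)$. Restrict it to $E_1$. The finite sums $\sum_{j\ge1}Z^{-j}\beta t_j$ with $|t_j|<\Delta/2$ form a convex set. This set is unbounded in every direction, because a nonzero exponential polynomial with unimodular bases does not tend to zero. So it is all of $E_1$. Consequently, from any initial state and for large $N$, such inputs reach a full neighborhood of the origin in $E_1$. The claim follows because $(t(0),\dots,t(N-1))$ has a positive density.

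Any two sets $G_\pi$ thus intersect, and the invariant law is unique. Uniqueness, weak continuity and the moment bounds give continuity in $\Delta$. Uniqueness also gives symmetry, since the dynamics are odd outside a null set. The Gaussian term in $t$ gives full support.

From any initial state, the empirical laws are almost surely tight, with bounded fourth moments. By the martingale strong law, their limit points are invariant, so they converge. The same law lets us replace $q(k)^2$ or $f(i(k))$ by its conditional mean, which is a continuous function of $X(k)$. The required time averages therefore converge almost surely. Absolute continuity transfers this conclusion to the actual sequence $\nu$, and bounded fourth moments give convergence of the expectations. ∎

### C. Proof of Lemma 5.2

Work in the stationary regime, with all signals divided by $\Delta$. Then $i=\rho+Mq$, where $\rho$ is a Gaussian first-order autoregression with coefficient $p$. Its standard deviation $\sigma$ ranges over $(0,\infty)$ as $\Delta$ varies.

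Fix $\varepsilon\le0.01$. We will choose $\mu\le\varepsilon$, set $a=1+\alpha$ with $\alpha=\mu/10$, and finally take $p$ close to one. It suffices to obtain $\varpi\ge\frac14-O(\varepsilon)$ with an absolute constant.

Put $M_0=(1-a\zeta)/(1-\zeta/a)$ and $\tilde\rho=\rho+(M-M_0)q$. The impulse response of $M_0$ has absolute sum $a+2$. Hence, for $p$ close to one,
$$|\tilde\rho-\rho|\le2(1-p),\qquad|i-\rho|\le2 .$$
If $\sigma\ge2.1$, then $\varpi\ge\Pr(|\rho|>2)>\frac14$ and $\mathcal H\ge\mathsf h(\rho)-\log4>1.1$. We may therefore assume that $\sigma\le2.1$.

The variable $\xi=t+\tilde\rho/a$ satisfies $|\xi|\le2|\rho|+3$. From $i=\tilde\rho+M_0(i-t)$, we obtain
$$\xi(k+1)=a\xi(k)-\kappa\,i(k)+n(k), \tag{19}$$
where
$$\kappa=a-1/a\in[1.9\alpha,2\alpha],\qquad n(k)=(1+1/a)\big(\tilde\rho(k+1)-\tilde\rho(k)\big).$$
Call a time interval *calm* if $|n(k)|\le\alpha\mu/4$ throughout it.

*1) Behavior on calm intervals.* The following statements also hold with all signs reversed.

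**(a)** *While $\tilde\rho\ge-\frac12+\mu$, the region $\xi\ge\mu/2$ is invariant.* If $i\le0$, then $\xi$ increases by at least $\alpha\mu/4$. If $i\ge1$, then $\xi\ge i-1+\mu$, and its next value is at least $\xi-\kappa i\ge\mu/2$.

**(b)** *While $\tilde\rho\ge\frac12+\mu$ and $\xi<\mu/2$, the variable $\xi$ increases by at least $\alpha/3$ per step.* Here $t<-\frac12$, so $i\le-1$. Also $\xi\ge i-\frac12$. The increment in (19) is thus at least $0.9\alpha|i|-\alpha/2-\alpha\mu/4$.

For the next two statements, let $[0,N]$ be calm, with $|\tilde\rho-\rho(0)|\le\mu/10$ on it and $|\rho(0)|\le3/\varepsilon$. The length $N$ is large and depends only on $\mu$ and $\varepsilon$.

**(c)** *If $\xi(0)\ge\mu/2$, the fraction of steps with $i\ne0$ is at least*
$$\tfrac14+\tfrac12\min\{\rho(0),\tfrac12\}-\mu .$$

The claim is trivial unless $\rho(0)\ge-\frac12+2\mu$, in which case (a) applies. Put $\theta=\frac12+\rho(0)/a$ and $\theta'=\min\{\theta,1\}-\mu$. Since $\xi$ increases while $i\le0$, a positive index occurs within a number of steps independent of $N$. Any step with $i\ge1$ leads to
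$$\xi\ge\theta-\mu/2+(1-\kappa)(i-1).$$
So $\xi\ge\theta-\mu/2$ from then on.

Consider the bounded quantity $\min\{\xi,\theta+\frac12\}$ from that time onward. Its increment is at least $\alpha\theta'$ when $i\le0$, and at least $\alpha\theta'-\kappa$ when $i=1$. When $i\ge2$, the increment is nonnegative, and so again at least $\alpha\theta'-\kappa$. Summing shows that the fraction of positive indices is at least $\alpha\theta'/\kappa-O(1/N)\ge\theta'/2-O(1/N)$. This proves (c).

**(d)** *If $|\rho(0)|\le0.09$, the fraction of steps with $i=0$ is at least $0.31$.* Here $|\xi-i|\le0.6$. By (19), $|\xi|$ rises by at most $0.61\alpha$ when $i=0$, and falls by at least $0.29\alpha$ otherwise. Since $\xi$ is bounded, the fraction is at least $0.29/0.90-O(1/N)$.

*2) Passage to probabilities.* As $p\to1$, the probability that $[0,N]$ is calm with $|\tilde\rho-\rho(0)|\le\mu/10$ tends to one, uniformly in $\sigma\le2.1$. Since $\Pr(|\rho(0)|\le0.09)>0.034$, statement (d) and stationarity give $\varpi\le0.99$.

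We will construct a random sign $s$ such that
$$\Pr\big(s\xi(0)\ge\mu/2\big)\ge1-O(\varepsilon),\qquad \mathcal E\min\{s\rho(0),\tfrac12\}\ge-\varepsilon. \tag{20}$$
Statement (c) and stationarity then give $\varpi\ge\frac14-O(\varepsilon)$.

*3) The case $\varepsilon\le\sigma\le2.1$.* Let $\tau\le0$ be the latest time at which $|\rho(\tau)|\ge\frac12-2\mu$, and let $s$ be the sign of $\rho(\tau)$.

In reversed time, $\rho$ is the same autoregression. Two such paths driven by the same noise keep their order. Hence $\mathcal E[s\mid\rho(0)]$ is an odd nondecreasing function of $\rho(0)$. Also, $s$ is the sign of $\rho(0)$ when $|\rho(0)|\ge\frac12$. The expectation in (20) is therefore nonnegative.

On the time scale $1/(1-p)$, the reversed process converges to an Ornstein–Uhlenbeck process. Started at or above $\frac12-2\mu$, that diffusion reaches $[\frac12+2\mu,\infty)$ before zero with probability tending to one as $\mu\to0$. This is uniform over $\sigma\in[\varepsilon,2.1]$, and the hitting times involved are uniformly tight.

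We can thus choose $\mu$, and then a constant $C_0$, so that the following holds with probability $1-O(\varepsilon)$ for all $p$ close to one:

* There is a time $\tau'\in[-C_0/(1-p),\tau]$ with $s\rho(\tau')\ge\frac12+2\mu$, and $s\rho\ge0$ on $[\tau',\tau]$.
* On the interval $[-2C_0/(1-p),0]$, we have $|\rho|\le C_0$.

The largest increment of $\rho$ on that interval tends to zero in probability. So the interval is calm with probability tending to one. Statements (b) and (a), applied over a bounded number of steps before $\tau'$, give $s\xi(\tau')\ge\mu/2$. Statement (a) preserves this inequality up to time zero. This proves (20).

*4) The case $\sigma<\varepsilon$.* Let $s$ be the sign of $\xi(0)$. The expectation bound in (20) follows from $\mathcal E|\rho(0)|\le\varepsilon$.

Put $\phi_0=\sigma\sqrt{1-p^2}$ and $N_1=\lceil1/\phi_0\rceil$. By Doob's inequality, the expected oscillation of $\rho$ on $[-N_1,0]$ is
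$$O\big(\phi_0\sqrt{N_1}+(1-p)N_1\sigma\big).$$
This tends to zero as $p\to1$, uniformly in $\sigma$. So, with probability $1-O(\varepsilon)$, the interval is calm and $|\tilde\rho|\le0.3$ on it.

On that event, suppose that $|\xi(0)|<\mu/2$. By (a), $|\xi|<\mu/2$ on the whole interval, and hence $i=0$ there. The value $t(0)$ then agrees with that of the linear system obtained by forcing $i=0$ from time $-N_1$ onward.

In that system, the transfer function from $\nu$ to $t$ is $\phi_0/m$. Conditionally on the state at time $-N_1$, its output at time zero is Gaussian with standard deviation at least
$$\phi_0(1-a^{-2})a^{N_1}.$$
This tends to infinity as $p\to1$, uniformly in $\sigma<\varepsilon$. The probability that the output lies in the central cell therefore tends to zero. This proves (20) and the lemma. ∎
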